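# Gaps in the Rényi Hierarchy of Stabilizer Codes: An Optimal Factor 3/2 at Weak Depolarizing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rényi coherent information often stands in for the von Neumann coherent information when error thresholds are estimated. Vijay, Colmenarez, and Lee proved that it is nondecreasing in the integer Rényi index for stabilizer codes under independent-event Pauli noise. Their theorem orders the thresholds but does not say whether, or by how much, they must differ. Here we bound these gaps. First, for every family of qubit stabilizer codes with a positive von Neumann threshold $p_c$ under depolarizing noise, the Rényi-2 threshold strictly exceeds $p_c$ and is at least $\frac32p_c-18p_c^2$. The underlying inequalities hold for every finite code, at any rate and without locality. Second, asymmetric Shor codes show that $3/2$ is the optimal factor as $p_c\to0$, at every finite order $n\ge2$. Under independent bit and phase flips, the same construction makes all finite-order thresholds coincide. Finally, when faults are independent, equally likely, and each covered by a check of bounded weight, every finite step between nontrivial thresholds is strict.

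## I. Introduction

Thresholds of noisy quantum memories are often estimated from the Rényi coherent information $I_c^{(n)}$, whose integer orders map to classical spin models [1,2]. The resulting thresholds $p_c^{(n)}$ also have an operational meaning. Order $n\geq 2$ describes decoding after postselection on $n$ matching syndromes [3–5], and order $\infty$ describes postselection on the trivial syndrome [6].

Vijay, Colmenarez, and Lee [5] proved that $I_c^{(1)}\le I_c^{(2)}\le\cdots$ for qubit stabilizer codes under Pauli noise generated by independent Bernoulli events. Yang, Lensky, and Jian [7] independently obtained a related ordering of replica correlations for $n\ge2$. Both results compare different orders at the same noise strength, so they give only weak inequalities between thresholds. Known examples have large gaps: for the toric code under bit flips, $p_c^{(1)}\approx0.109$ and $p_c^{(2)}\approx0.178$ [1]. Can the Rényi-2 threshold ever be exact? If not, how small can the gap be?

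We show that the answers depend on the noise. First, under depolarizing noise, no stabilizer family with a positive threshold has $p_c^{(2)}=p_c^{(1)}$. At weak noise we find the optimal improvement of the hierarchy:

$$
\lim_{p\to0}\ \inf_{\text{families with }p_c^{(1)}=p}\ \frac{p_c^{(n)}}{p}=
\begin{cases}3/2,& n=2,3,\dots,\\ 3,& n=\infty.\end{cases}\tag{1}
$$

The lower bound rests on no-cloning, in the form of the duality between a stabilizer group and its normalizer. The matching examples are Shor codes [8] with exponentially many blocks. Second, under independent bit and phase flips such codes have no gap at any finite order. A gap therefore requires an assumption beyond those of Ref. [5]. Third, checks of bounded weight are one such assumption, and they give a gap at every finite step.

We build on the random-rank sandwich of Ref. [5]. Comparisons with erasure channels also appear in Refs. [9,10], and Lyu and He [11] combine random erased subspaces with symplectic duality to bound stabilizer capacities. The differential inequalities below follow the methods used to separate critical points of percolation and random-cluster models [12]. Our two main new tools are a stochastic domination governed by averaged rank increments (Lemma 1) and a nonlinear information inequality for the depolarizing channel (Lemma 3).

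## II. Universal gap under depolarizing noise

Identify $N$-qubit Paulis modulo phase with $G^N$, where $G=\mathbb F_2^2$. Consider a code with $k\ge1$ logical qubits, stabilizer $\mathsf S$, and normalizer $\mathsf N=\mathsf S^\perp$. An error $e$ has fine label $T(e)=e+\mathsf S$ and syndrome $C(e)=e+\mathsf N$. With natural logarithms, the Rényi deficit is [5]

$$
\Delta_n:=H_n(T)-H_n(C)=k\log2-I_c^{(n)}.\tag{2}
$$

For a code family, $p_c^{(n)}$ is the supremum of the $p$ such that $\Delta_n\to0$ at every noise strength up to $p$. Depolarizing noise of strength $p\le 3/4$ applies each of $X,Y,Z$ with probability $p/3$, independently on each qubit.

**Theorem 1 (Universal gap).** *Every qubit stabilizer code under depolarizing noise satisfies*

$$I_c^{(2)}(p')\ge I_c^{(1)}(p)$$

*in each of the following cases:*

*(a) $0<p\le1/36$ and $p'=\frac32p-18p^2$;*

*(b) $0<p\le1/4$ and $p'=p+p^2/1000$.*

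The constants $18$ and $1000$ are not optimized.

**Corollary 1.1 (Threshold gap).** *For every family of qubit stabilizer codes under depolarizing noise, with $p_c:=p_c^{(1)}$,*

$$
p_c^{(2)}\ge\max\Big\{\tfrac32p_c-18p_c^2,\ p_c+\tfrac{p_c^2}{1000}\Big\},\qquad p_c^{(\infty)}\ge3p_c-39p_c^2 .
$$

*Proof.* The channel is antidegradable at $p=1/4$ [13], so $p_c\le1/4$. The first bound then follows from Theorem 1, since its first entry is below $p_c$ when $p_c>1/36$.

The noise has nonnegative Fourier coefficients, so the trivial coset is the most probable one and $e^{-\Delta_\infty}=\Pr[e\in\mathsf S\mid e\in\mathsf N]$. The same expression for a sum of two independent errors equals $e^{-\Delta_2}$. Hence

$$
p_c^{(\infty)}=2p_c^{(2)}-\tfrac43\big(p_c^{(2)}\big)^2,\tag{3}
$$

which gives the second bound. ∎

We prove part (a) in this section and part (b) in Appendix B.

*Erased bonds.—* Attach four *bonds* to qubit $a$: the three lines $\langle P\rangle_a$ with $P\in\{X,Y,Z\}$, and the plane $G_a$. Let $V=\bigoplus_aV_a$ be the span of a set of erased bonds. For $K\in\{\mathsf S,\mathsf N\}$ put

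$$
R_K:=\dim V-\dim(V\cap K),\qquad \kappa:=R_{\mathsf S}-R_{\mathsf N}.
$$

Each $R_K$ is a nondecreasing submodular function of the erased set. The function $\kappa$ is the dimension of the image of $V\cap\mathsf N$ in $\mathsf N/\mathsf S$, so it is nonnegative and nondecreasing.

Erase each line with probability $\gamma$ and each plane with probability $\theta$, all independently. A uniform element of $V$ is then depolarizing noise with nontrivial Fourier coefficients $(1-\theta)(1-\gamma)^2$. If

$$
(1-\theta)(1-\gamma)^2=(1-4p'/3)^2,\tag{4}
$$

this is the law of a sum of two independent errors of strength $p'$. A uniform element of $V$ lies in $K$ with probability $2^{-R_K}$, so

$$
e^{\Delta_2(p')}=\frac{\mathbb E\,2^{-R_{\mathsf N}}}{\mathbb E\,2^{-R_{\mathsf S}}}.\tag{5}
$$

A weight $2^{-R}$ suppresses erasures. The next lemma says by how much. Write $\partial_bR(\Gamma):=R(\Gamma\cup b)-R(\Gamma\setminus b)$.

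**Lemma 1 (Averaged-rank domination).** *Let $\Gamma$ contain each element $b$ of a finite set $\mathcal B$ independently with probability $\theta_b\in(0,1)$. Let $R$ be a nondecreasing submodular function on subsets of $\mathcal B$. For $u\in[0,1]$, let $\Gamma_u$ omit each $c$ independently with probability $u(1-\theta_c)$, and put*

$$
\phi_b:=\int_0^1\mathbb E\,\partial_bR(\Gamma_u)\,du .
$$

*Then the law of $\Gamma$, reweighted by $2^{-R}$ and normalized, is stochastically dominated by the product measure with odds $2^{-\phi_b}\theta_b/(1-\theta_b)$.*

*Proof.* We use the random-order decomposition behind the Shapley value [14]. Give the elements independent uniform marks $t_b\in[0,1]$, and add those missing from $\Gamma$ in decreasing order of their marks. Averaging the telescoping sum gives $R(\mathcal B)-R(\Gamma)=\sum_bA_b(\Gamma)$, where

$$
A_b(\Gamma):=\mathbf 1[b\notin\Gamma]\ \mathbb E_t\,\partial_bR\big(\Gamma\cup\{c:t_c>t_b\}\big).
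$$

Each $A_b$ is nonnegative and nonincreasing. Under the original law, its mean given $b\notin\Gamma$ is $\phi_b$.

Write $\mathbf 1_b=\mathbf 1[b\in\Gamma]$. For $s\in[0,1]$, let $\mu_s$ be the law of $\Gamma$ reweighted by $2^{-sR-(1-s)\sum_b\phi_b\mathbf 1_b}$. This weight is nonincreasing, so Harris's inequality gives $\mu_s(A_b\mid b\notin\Gamma)\ge\phi_b$.

The measure $\mu_s$ is log-supermodular and remains so after conditioning on $\mathbf 1_b$. For nondecreasing $F$, the FKG inequality [15] therefore gives

$$
\operatorname{Cov}_s(F,A_b)\le\operatorname{Cov}_s\big(F,\mu_s(A_b\mid\mathbf 1_b)\big)\le-\phi_b\operatorname{Cov}_s(F,\mathbf 1_b).
$$

Thus $\frac{d}{ds}\mu_s(F)=(\log2)\sum_b\operatorname{Cov}_s(F,A_b+\phi_b\mathbf 1_b)\le0$, and $\mu_1(F)\le\mu_0(F)$. ∎

The quantum input is a version of the cleaning lemma [16]. Fix a qubit $a$ and a subspace $V=\bigoplus_{c\ne a}V_c$. Erasing $G_a$ in addition to $V$ raises $R_K$ by

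$$
r_K(V):=2-\dim\big(G_a\cap(K+V)\big).
$$

Put $\bar r:=(r_{\mathsf S}+r_{\mathsf N})/2$, which is nonincreasing in $V$. Let $V^*:=\bigoplus_{c\neq a}V_c^\perp$, with each complement taken in $G_c$.

**Lemma 2 (No-cloning).** $\bar r(V)+\bar r(V^*)=2$.

*Proof.* The symplectic complement of $G_a\cap(K+V)$ within $G_a$ is the projection to qubit $a$ of $(K+V)^\perp=K^\perp\cap(G_a+V^*)$. This projection is $G_a\cap(K^\perp+V^*)$. Hence $r_K(V)+r_{K^\perp}(V^*)=2$. Average over $K=\mathsf S,\mathsf N$. ∎

For part (a), set

$$
\gamma:=\frac{p(3-4p)}{18(1+5p)},\qquad f:=11\gamma-3\gamma^2.\tag{6}
$$

Let $\Xi$ be the set of erased lines, each erased with probability $\gamma$. For a set $\Gamma$ of erased planes, define the nondecreasing function $\tilde\kappa(\Gamma):=-\log_2\mathbb E_\Xi2^{-\kappa}$. We prove that

$$
\Delta_2(p')\le2\log\mathbb E_f\,2^{\tilde\kappa(\Gamma)/2}\le\Delta_1(p),\tag{7}
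$$

where $\mathbb E_f$ erases each plane independently with probability $f$.

*Step I: Collision entropy to erasures.* Define $\theta$ by Eq. (4). It is positive because $p'\ge p$. Put

$$
\alpha:=\frac{\theta}{1-\theta},\qquad \alpha_*:=\frac{2f(1-6\gamma)}{1+f}.
$$

We have $22\gamma-380\gamma^2\le\alpha_*\le22\gamma$ and $\frac p6-\frac{19}{18}p^2\le\gamma\le\frac p6$. Using $(1+x)^{-1/2}\le1-\frac x2+\frac38x^2$,

$$
(1-\gamma)(1+\alpha_*)^{-1/2}\le1-12\gamma+383\gamma^2\le1-2p+24p^2=1-4p'/3 .
$$

Comparison with Eq. (4) gives $\alpha\le\alpha_*$.

Average out the lines by setting $\tilde R_K(\Gamma):=-\log_2\mathbb E_\Xi2^{-R_K}$. This function is nondecreasing. It is also submodular, because marginals of log-supermodular functions are log-supermodular [17]. Harris's inequality, applied to $2^{-R_{\mathsf N}}$ and $2^{-\kappa}$, shows that $\delta:=\tilde R_{\mathsf S}-\tilde R_{\mathsf N}\le\tilde\kappa$.

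Let $\mu$ be the law of the planes at rate $\theta$, reweighted by $2^{-R}$ with $R:=(\tilde R_{\mathsf S}+\tilde R_{\mathsf N})/2$. Equation (5) and Jensen's inequality give

$$
e^{\Delta_2(p')}=\frac{\mu(2^{\delta/2})}{\mu(2^{-\delta/2})}\le\mu(2^{\delta/2})^2\le\mu(2^{\tilde\kappa/2})^2.\tag{8}
$$

This symmetric choice of $R$ lets us use Lemma 2 at any code rate.

We next bound the numbers $\phi_a$ of Lemma 1. Both $2^{-R_K(\Gamma\cup a,\Xi)}$ and $2^{\partial_aR_K}$ are nonincreasing in $\Xi$. By the Harris and Jensen inequalities,

$$
\partial_a\tilde R_K=\log_2\frac{\mathbb E_\Xi\big[2^{-R_K(\Gamma\cup a,\Xi)}\,2^{\partial_aR_K}\big]}{\mathbb E_\Xi\,2^{-R_K(\Gamma\cup a,\Xi)}}\ge\mathbb E_\Xi\,\partial_aR_K .
$$

With probability $(1-\gamma)^3$ no line at $a$ is erased, and then $\partial_aR_K=r_K(V)$. Replacing every nonzero $V_c$ by $G_c$ can only lower $r_K$. Under $\Gamma_u$ and $\Xi$, each $V_c$ is zero with probability $u\tau$, where $\tau:=(1-\theta)(1-\gamma)^3$.

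Let $\varrho(v)$ be the mean of $\bar r$ when each $V_c$ is independently zero with probability $v$ and equals $G_c$ otherwise. Lemma 2 gives $\varrho(v)+\varrho(1-v)=2$. Thus $\int_0^1\varrho=1$, and $\int_0^\tau\varrho\ge2\tau-1$ because $\varrho\le2$. Therefore

$$
\phi_a\ge(1-\gamma)^3\,\frac{2\tau-1}{\tau}\ge1-6\gamma-\alpha\ge\phi_*:=(1-6\gamma)\frac{1-f}{1+f}.
$$

Since $0<\phi_*\le1$, we have $2^{\phi_*}\ge2\phi_*$. The odds in Lemma 1 are therefore at most $\alpha_*/(2\phi_*)=f/(1-f)$. Applying that lemma to Eq. (8) proves the left inequality of Eq. (7). ∎

*Step II: Erasures to Shannon entropy.* Linear channel comparisons [18] control the mean of $\kappa$, whereas Eq. (7) involves an exponential moment. We need the following nonlinear inequality, proved in Appendix A.

**Lemma 3.** *Let $U$, $W$, and $x\in G$ be finite random variables, and let $y$ be $x$ plus independent depolarizing noise of strength $0<p\le1/36$. Put $I_G:=I(U;x\mid W)$ and $I_P:=I(U;x\mid x+\langle P\rangle,W)$. With $\gamma$ as in Eq. (6),*

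$$
I(U;x\mid y,W)\ge\gamma\Big[22\big(e^{I_G/2}-1\big)+\sum_{P=X,Y,Z}\big(1-e^{-I_P}\big)\Big].
$$

Let $x$ be uniform on $G^N$ and $y=x+e$. Then $y$ is independent of $e$, so $\Delta_1=H(T(x)\mid C(x),y)$. We replace the noisy outputs by erasures one qubit at a time. Define

$$
h_j(V_1,\dots,V_j):=H\big(T(x)\mid C(x),\,x_1+V_1,\dots,x_j+V_j,\,y_{j+1},\dots,y_N\big).
$$

Then $h_0=\Delta_1$ and $h_N=\kappa\log2$.

Fix $j$. Let $U=T(x)$, and let $W$ consist of $C(x)$ and the observations of all qubits other than $j$. With $\bar h:=H(U\mid x_j,W)$, we have $h_{j-1}=\bar h+I(U;x_j\mid y_j,W)$. Also, $h_j-\bar h$ equals $0$, $I_P$, or $I_G$ according as $V_j$ is $0$, $\langle P\rangle$, or $G$.

Let $\mathbb M^+_j$ be the power mean of order $1/2$ over the plane at $j$, erased with probability $f$. Let $\mathbb M_j^-$ be the power mean of order $-1$ over the three lines at $j$. Then

$$
\log\mathbb M_j^+\mathbb M_j^-e^{h_j}=\bar h+2\log\big[fe^{I_G/2}+(1-f)(1-\xi)^{-1/2}\big],
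$$

where $\xi$ is the mean of $1-e^{\bar h-h_j}$ when the plane is not erased. It satisfies

$$
\xi\le\gamma\sum_P(1-e^{-I_P})+3\gamma^2I_G,\qquad \xi\le3\gamma\le f .
$$

Use $\log t\le t-1$, $(1-\xi)^{-1/2}\le1+\frac{\xi}{2(1-\xi)}$, and $I_G\le2(e^{I_G/2}-1)$. Together with Lemma 3, these give

$$
\log\mathbb M_j^+\mathbb M_j^-e^{h_j}\le\bar h+2f(e^{I_G/2}-1)+\xi\le h_{j-1}.
$$

Iteration yields $e^{\Delta_1}\ge\mathbb M_1^+\mathbb M_1^-\cdots\mathbb M_N^+\mathbb M_N^-2^\kappa$.

For positive $F$, Minkowski's inequality gives $\mathbb M_i^-\mathbb M_j^+F\ge\mathbb M_j^+\mathbb M_i^-F$. Indeed, this is the concavity of the power mean of order $-2$, applied to $F^{1/2}$. Moving every $\mathbb M^+$ to the left gives $e^{\Delta_1}\ge(\mathbb E_f2^{\tilde\kappa/2})^2$. This proves the right inequality of Eq. (7), and hence Theorem 1(a). ∎

## III. Optimality and collapse in Shor codes

The Shor code with $D$ blocks of $L$ qubits encodes one qubit and has distance $\min(L,D)$. Its stabilizer is generated by $X_iX_{i+1}$ within each block and by $Z^{\otimes 2L}$ on consecutive pairs of blocks. Fix $c\in(0,1)$, take $D=\lceil c^{-L}\rceil$, and let $L\to\infty$.

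**Theorem 2 (Extremal families).**

*(a) For every $0<p\le0.15$, some such family under depolarizing noise has $p_c^{(1)}=p$ and $p_c^{(n)}<\frac32p$ for every finite integer $n\ge1$.*

*(b) For every $0<p\le0.1$, some such family under independent bit and phase flips of equal probability has $p_c^{(n)}=p$ for every finite integer $n\ge1$.*

Part (a), Corollary 1.1, Eq. (3), and the hierarchy of Ref. [5] together prove Eq. (1). They also show that $p_c^{(n+1)}/p_c^{(n)}\to1$ for these families as $p\to0$, for every $n\ge2$. Thus no later finite step admits a universal factor larger than one.

*Proof.* Write a single-qubit error as $(\xi,\zeta)$, its bit-flip and phase-flip components. Put $\eta_z:=\Pr[\zeta=z]$ and $m_z:=\mathbb E[(-1)^\xi\mid\zeta=z]$, and define

$$
\vartheta_n:=\frac{\eta_0^nm_0^2+\eta_1^nm_1^2}{\eta_0^n+\eta_1^n}.
$$

For both noise models we claim that, whenever $2\sqrt{\eta_0\eta_1}<c$,

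$$
\Delta_n\to0\ \text{ if }\vartheta_n>c,\qquad\Delta_n\to\log2\ \text{ if }\vartheta_n<c.\tag{9}
$$

Let $\boldsymbol\zeta$ be the full string of phase flips. The syndrome determines it up to complementing each block. The Bhattacharyya bound gives

$$
H(\boldsymbol\zeta\mid C)\le D(2\sqrt{\eta_0\eta_1})^L\log2\to0 .
$$

For independent Bernoulli faults, the difference $H_n(\text{fine})-H_n(\text{coarse})$ of nested linear labels is nonincreasing in $n$ [5, Theorem 1]. Hence adjoining $\boldsymbol\zeta$ to $C$, or to $T$, raises its $H_n$ by at most $H(\boldsymbol\zeta\mid C)$.

Up to $o(1)$, we may therefore take the fine label to be $(\boldsymbol\zeta,\beta)$, where $\beta\in\mathbb F_2^D$ lists the bit-flip parities of the blocks. The coarse label is the same pair with $\beta$ identified with its complement. Given $\boldsymbol\zeta$, the parities are independent, and the parity of a block has bias $M=\prod_im_{\zeta_i}$.

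For $n=1$, the deficit is the conditional entropy of a uniform bit observed through $D$ independent channels with known random biases $M$. Here $\mathbb EM^2=\vartheta_1^L$. Subadditivity of mutual information and the Bhattacharyya bound place this entropy between $(1-D\vartheta_1^L)\log2$ and $e^{-D\vartheta_1^L/2}\log2$. This proves Eq. (9) for $n=1$.

For $n\ge2$, the binomial theorem gives, for the modified labels,

$$
e^{(n-1)\Delta_n}=\frac12\sum_{j=0}^n\binom nj\Big(\frac{a_j}{a_0}\Big)^D,\qquad a_j:=\mathbb E_n\big[(1+sM)^{n-j}(1-sM)^j\big].
$$

Under $\mathbb E_n$, the sign $s$ is uniform and the $\zeta_i$ are independent with law proportional to $\eta_z^n$. We have $a_n=a_0$ and $\mathbb E_nM^2=\vartheta_n^L$, and $M\to0$ uniformly. Hence

$$
a_j/a_0=1-[2j(n-j)+o(1)]\vartheta_n^L .
$$

The sum tends to $1$ if $\vartheta_n>c$ and to $2^{n-1}$ if $\vartheta_n<c$. This proves Eq. (9).

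For depolarizing noise of strength $q$, put $y:=2q/(3-2q)$. Then

$$
\vartheta_n=\frac{(1-y)^2}{1+y^n},\qquad2\sqrt{\eta_0\eta_1}=\frac{2\sqrt y}{1+y}.
$$

Let $y_1\le1/9$ correspond to $q=p$, and choose $c=\vartheta_1(y_1)\ge32/45$. The function $\vartheta_n$ is strictly decreasing, and the root $y_n$ of $\vartheta_n=c$ obeys

$$
y_1\le y_n\le1-\sqrt c<\min\{0.16,\ \tfrac32y_1\}.
$$

For $y\le0.16$ we have $2\sqrt{\eta_0\eta_1}<0.69<c$, so Eq. (9) applies. Thus $p_c^{(n)}=3y_n/[2(1+y_n)]<\frac32p$, which proves (a).

For independent flips of probability $q$, we have $\vartheta_n=(1-2q)^2$ for every $n$. Choose $c=(1-2p)^2\ge0.64$. Since $2\sqrt{p(1-p)}\le0.6$, Eq. (9) applies for all $q$ up to a value beyond $p$. This proves (b). ∎

## IV. Strict hierarchy from local checks

The collapsing family has checks of unbounded weight. We show that this cannot be avoided. Consider a binary-linear model of Ref. [5]: independent fault bits and linear labels $T,C$ with $\ker T\subseteq\ker C$. A *check* is a vector in $(\ker C)^\perp$.

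**Theorem 3 (Strict hierarchy).** *Suppose that all faults have probability $p\in(0,\frac12)$ and that each fault lies in the support of a check of weight at most $w$. For every integer $n\ge1$,*

$$\Delta_{n+1}(g(p))\le\Delta_n(p),$$

*where $g$ depends only on $n$ and $w$, is continuous, satisfies $p<g(p)<\frac12$, and tends to zero with $p$. Hence, for families with bounded $w$, $0<p_c^{(n)}<\frac12$ implies $p_c^{(n+1)}>p_c^{(n)}$.*

This covers the toric code under bit flips. It also covers depolarizing noise, written as three independent flips per qubit, whenever each single-qubit Pauli anticommutes with a stabilizer of bounded weight.

*Proof for $n=1$.* For a set $\Gamma$ of faults, let $R(\Gamma)$ be the rank of $C$ restricted to $\Gamma$. Let $\kappa(\Gamma)$ be the rank of $T$ restricted to $\Gamma$, minus $R(\Gamma)$. Reference [5, Eqs. (12) and (14)] shows that

$$
\Delta_1\ge(\log2)\,\mathbb E\kappa,\qquad e^{-\Delta_2}=\frac{\mathbb E[2^{-R}2^{-\kappa}]}{\mathbb E\,2^{-R}},
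$$

when each fault lies in $\Gamma$ independently with probability $4p(1-p)$.

Apply the second formula at strength $p'$, with $\theta'=4p'(1-p')$. We have $\partial_bR=1$ whenever $\Gamma$ contains no other fault of the check through $b$. In Lemma 1 this gives $\phi_b\ge\phi:=(1-\theta')^{w-1}/w$.

The reduced odds $2^{-\phi}\theta'/(1-\theta')$ increase continuously from $0$ to $\infty$ with $\theta'$. Define $p'=g(p)$ by equating them to the odds of $4p(1-p)$. Lemma 1 and Jensen's inequality then give $\Delta_2(p')\le(\log 2)\mathbb E\kappa\le\Delta_1(p)$. ∎

*Proof for $n\ge2$.* Take spins $s_a=\pm1$, vectors $h_1,\dots,h_{n-1}\in\ker C$, and $h_0=0$. Put $\sigma_{r,a}:=s_a(-1)^{h_{r,a}}$ and $J=\frac12\log\frac{1-p}p$. Let the $\chi_j$ be a basis of the characters of $\ker C/\ker T$. Reference [5, Eq. (25)] shows that

$$
\Delta_n=\sum_j\int_0^\infty\big[1-\langle\chi_j(h_1)\rangle_t\big]\,dt,\tag{10}
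$$

where the Gibbs weight is $\exp\big[J\sum_{r,a}\sigma_{r,a}+t\sum_{r\ge1,j}\chi_j(h_r)\big]$. Add a replica $h_n$ with coupling $J'\le J$ and the same field $t$. Then the right side of Eq. (10) equals $\Delta_n$ at $J'=0$ and $\Delta_{n+1}$ at $J'=J$.

In the random-cluster expansion [19], a set $\omega$ of open interactions has weight $2^{-\operatorname{rank}\omega}\prod_{i\in\omega}(e^{2J_i}-1)$, which is log-supermodular. Call a monomial *spanned* if it is a product of open ones. Then $\langle\chi_j(h_1)\rangle$ is the probability of the increasing event $A$ that $\chi_j(h_1)$ is spanned, and

$$
\partial_{J_i}\Pr A=\frac{2\operatorname{Cov}(\mathbf 1_A,\omega_i)}{1-e^{-2J_i}} .
$$

Given all other interactions, $i$ is open with probability $\tanh J_i$, plus $e^{-2J_i}\tanh J_i$ if the others span it.

Fix $i=(r,a)$ with $r<n$, and $i'=(n,a)$. Conditioning on $\omega_i$ and applying FKG gives

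$$
\operatorname{Cov}(\mathbf 1_A,\omega_{i'})\ge\operatorname{Cov}(\mathbf 1_A,\omega_i)\big[\Pr(\omega_{i'}=1\mid\omega_i=1)-\Pr(\omega_{i'}=1\mid\omega_i=0)\big].
$$

By FKG again, the bracket is at least $e^{-2J'}\tanh J'$ times the probability, given $\omega_i=0$, that $i$ is pivotal for the other interactions to span $i'$.

Take a check $u\ni a$ of weight at most $w$, so that $\prod_{b\in u}\sigma_{r,b}\sigma_{n,b}=1$. Suppose that $(r,b)$ and $(n,b)$ are open for all $b\in u\setminus a$, and that the $n-1$ interactions other than $i,i'$ that contain $s_a$ are closed. Then $i$ is pivotal. This event has conditional probability at least $(\tanh J')^{2w-2}e^{-2(n-1)J}$. Summing over $a$ and averaging over $r$ gives

$$
\partial_{J'}\Pr A\ge\tfrac1ne^{-2nJ}(\tanh J')^{2w-1}\,\partial_J\Pr A\ge0.\tag{11}
$$

Let $J_0$ correspond to $p$. Put $\varepsilon:=\frac1ne^{-2nJ_0}\tanh^{2w-1}(J_0/4)$ and $J_1:=(1-\varepsilon/4)J_0$. Move $(J,J')$ linearly from $(J_0,0)$ to $(J_0,J_0/4)$, and then to $(J_1,J_1)$. By Eq. (11), $\Pr A$ does not decrease along this path. Equation (10) proves the claim, with $g(p)$ the probability corresponding to $J_1$. ∎

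## V. Conclusion and Outlook

Under depolarizing noise, the Rényi-2 threshold of a stabilizer family always overestimates a positive von Neumann threshold. For small thresholds the ratio is at least $3/2-o(1)$, and this constant is optimal. Operationally, matching the syndromes of two blocks always gains this factor, and postselecting on the trivial syndrome gains at least $3-o(1)$. For general independent-event noise there is no universal gap between finite orders, but bounded-weight checks restore one when the faults are equally likely.

We have not determined the least possible value of $p_c^{(2)}$ at a fixed positive $p_c^{(1)}$. Our upper and lower bounds agree only to first order. The Shor curve $\vartheta_2(p_c^{(2)})=\vartheta_1(p_c^{(1)})$ is a natural candidate for the exact answer at small $p_c^{(1)}$. The optimal factor for biased Pauli noise also remains open.

## Appendix A: Proof of Lemma 3

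Let $\pi^W$ and $\pi^{UW}$ be the posterior laws of $x$. For a function $F$ on the simplex, put $\mathcal J[F]:=\mathbb EF(\pi^{UW})-\mathbb EF(\pi^W)$. This is nonnegative when $F$ is convex. With $\ell(z)=z\log z$, $\epsilon=p/3$, and $\lambda=1-4\epsilon$, define

$$
F_0=\sum_i\ell(\pi_i),\qquad F_1=3F_0-\sum_{i<j}\ell(\pi_i+\pi_j),\qquad F_2=F_0-\sum_i\ell(\lambda\pi_i+\epsilon).
$$

The six pairs $\{i,j\}$ are the cosets of the three lines. Hence

$$
\mathcal J[F_0]=I_G,\qquad\mathcal J[F_1]=\Sigma:=\sum_PI_P,\qquad\mathcal J[F_2]=I(U;x\mid y,W).
$$

### 1. Hessian bounds

Primes denote derivatives at an interior point along a direction $\delta$ with $\sum_i\delta_i=0$. Since $2\gamma=\epsilon/(1+19\epsilon/\lambda)$,

$$
F_2''=\epsilon\sum_i\frac{\delta_i^2}{\pi_i}\Big(4+\frac1{\pi_i+\epsilon/\lambda}\Big)\ge2\gamma\sum_i\frac{\delta_i^2}{\pi_i}\Big(4+\min\Big\{\frac1{\pi_i},19\Big\}\Big).\tag{A1}
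$$

Also,

$$
F_1''=\sum_{i<j}\frac{\pi_i\pi_j}{\pi_i+\pi_j}\Big(\frac{\delta_i}{\pi_i}-\frac{\delta_j}{\pi_j}\Big)^2\ge F_0'',
$$

so $\Sigma\ge I_G$. To bound $F_1''$ from above, we show that

$$
\sum_{i<j}\frac{(\delta_i+\delta_j)^2}{\pi_i+\pi_j}\ge2\sum_i\frac{\delta_i^2}{1-\pi_i}.\tag{A2}
$$

Each line $P$ splits $G$ into two pairs. Let $\sigma_P$ and $\hat\delta_P$ be the sums of $\pi$ and $\delta$ over the first pair. The left side of Eq. (A2) is $\sum_P\hat\delta_P^2/[\sigma_P(1-\sigma_P)]$.

For $u\in\mathbb R^G$, let $\hat u_P$ be half the difference of its sums over the first and second pairs. Parseval's identity gives $\sum_i\delta_iu_i=\sum_P\hat\delta_P\hat u_P$. Writing $\{i',j'\}$ for the complement of $\{i,j\}$ and comparing coefficients gives

$$
\sum_i(1-\pi_i)u_i^2-2\sum_P\sigma_P(1-\sigma_P)\hat u_P^2=\sum_{i<j}\big[(\pi_ju_i+\pi_iu_j)^2+\pi_{i'}\pi_{j'}(u_i+u_j)^2\big]\ge0 .
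$$

Take $u_i=\delta_i/(1-\pi_i)$ and apply Cauchy–Schwarz to $\sum_P\hat\delta_P\hat u_P$. This proves Eq. (A2).

Put $F:=F_2/(2\gamma)-\frac{11}2F_0-\frac12F_1$. Equations (A1) and (A2) yield

$$
F''\ge\sum_i\frac{\delta_i^2}{\pi_i}\min\{\rho(\pi_i),16\},\qquad\rho(z):=\frac1z+\frac1{1-z}-4.\tag{A3}
$$

### 2. A comparison function

Let $\varphi(t)=1.3t^2+0.3t^3$ on $[0,\log4]$, continued along its tangent line. Let $\psi$ be the convex function with $\psi(0)=0$ and

$$
\psi'\big(\tfrac12(1-e^{-t})\big)=\varphi'(t)\qquad(t\ge0),
$$

continued linearly. Put $d(z):=z\log(2z)-z+\frac12$ and $v:=\psi\circ d$. The function $v$ is $C^1$ and piecewise $C^2$ on $(0,1)$. We claim that

$$
zv''(z)\le\min\{\rho(z),16\}.\tag{A4}
$$

Write $z=e^{-s}/2$ with $s>-\log2$. Set $t=s-\log(1+s)$ and $b=s^2/(1+s)$. Then $1-2d(z)=e^{-t}$, and

$$
zv''=\varphi'(t)+b\,\varphi''(t),\qquad\rho=\frac{4(e^s-1)^2}{2e^s-1}=\frac{16\sinh^2(s/2)}{2-e^{-s}}.
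$$

If $t>\log4$, then $s>2.6$, so $\rho>16$, while $zv''=\varphi'(\log4)<5.4$. This case is done.

Now assume $t\le\log4$. Then $s<2.7$ and $b<2$, so $zv''<5.4+2\cdot5.1<16$. It remains to compare with $\rho$. We have $t\le b(3+s)/6$, because the difference vanishes at $s=0$ and has derivative $s^3/[3(1+s)^2]$. Hence

$$
zv''\le B:=\tfrac{13}{30}\,b(9+s)+\tfrac1{40}\,b^2(3+s)(15+s).
$$

For $s\le0$, we have $B\le3.9b+1.125b^2$, whereas

$$
\rho\ge\frac{4s^2}{1+s-s^2/2}\ge4b+2b^2 .
$$

For $s>0$, put $E=s+\frac{s^2}2+\frac{s^3}6+\frac{s^4}{24}$, so that $\rho\ge4E^2/(1+2E)$. Expansion gives

$$
\begin{aligned}
&\frac{1440(1+2E)(1+s)^2}{s^2}\Big[\frac{4E^2}{1+2E}-B\Big]\\
&\qquad=144-192s+300s^2+672s^3+516s^4+332s^5+131s^6+34s^7+7s^8 .
\end{aligned}
$$

This is positive, since the first three terms form a quadratic with negative discriminant. Equation (A4) follows.

### 3. Completion of the proof

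By Eqs. (A3) and (A4), the function $F-\sum_iv(\pi_i)$ is convex in the interior of the simplex. By continuity it is convex on the whole simplex.

Fix a value of $W$ and an index $i$ with $z:=\pi_i^W>0$. Averaging over $U$ gives $\mathbb E\,d(\pi_i^{UW})=d(z)+zt_i$ for some $t_i\ge0$, and $\mathbb E_W\sum_i\pi_i^Wt_i=I_G$. Minimizing over $z$ shows that $d(z)+zt\ge\frac12(1-e^{-t})$ for all $t\ge0$. Jensen's inequality therefore gives

$$
\mathbb E\,v(\pi_i^{UW})-v(z)\ge z\int_0^{t_i}\psi'(d(z)+zt)\,dt\ge z\,\varphi(t_i).
$$

Sum over $i$, average over $W$, and apply Jensen's inequality again. We obtain $\mathcal J[F]\ge\varphi(I_G)$, that is,

$$
I(U;x\mid y,W)\ge\gamma\big[11I_G+\Sigma+2.6I_G^2+0.6I_G^3\big].\tag{A5}
$$

Since $I_G\le\log4$,

$$
22(e^{I_G/2}-1)\le11I_G+2.75I_G^2+0.56I_G^3 .
$$

Here the Taylor remainder divided by $I_G^3$ is increasing, so it suffices to check the endpoint. By concavity and $\Sigma\ge I_G$,

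$$
\sum_P(1-e^{-I_P})\le\Sigma-I_G+3(1-e^{-I_G/3})\le\Sigma-\tfrac16I_G^2+\tfrac1{54}I_G^3 .
$$

The sum of these two bounds is at most the bracket in Eq. (A5). ∎

## Appendix B: Proof of Theorem 1(b)

Here only lines are erased. In this appendix put $\gamma=4p/3\le1/3$ and

$$
\gamma'=4p'/3=\gamma+0.00075\gamma^2<0.334 .
$$

We prove that

$$
\Delta_2(p')\le2\log\mathbb E_\gamma2^{\kappa/2}\le\Delta_1(p).\tag{B1}
$$

### 1. The right inequality

Depolarizing noise is a product of independent $X$, $Y$, and $Z$ flips, each of bias $\sqrt\lambda$, where $\lambda=1-\gamma$. Run the replacement argument of Step II on these $3N$ bits, using only the mean of order $1/2$. It suffices to prove that a bit $x$ and its noisy copy $y$ satisfy

$$
I(U;x\mid y,W)\ge2\log\big[\lambda+(1-\lambda)e^{I/2}\big],\qquad I:=I(U;x\mid W).\tag{B2}
$$

A bit with squared bias $z$ has entropy $\log2-a(z)$, where $a(z)=\sum_{j\ge1}z^j/[2j(2j-1)]$. Define $\Phi$ by $\Phi(a(z))=a(z)-a(\lambda z)$. Then $I=\mathcal J[a]$, and the left side of Eq. (B2) is $\mathcal J[\Phi\circ a]$.

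By Mrs. Gerber's lemma [20], $\Phi$ is convex. Since $\Phi(0)=0$, it is also superadditive. Jensen's inequality over $U$, then superadditivity, then Jensen's inequality over $W$ give $\mathcal J[\Phi\circ a]\ge\Phi(I)$.

Every Taylor coefficient of $a''$ is at least $1/6$, and every coefficient of $(a')^2/2$ is at most $1/8$. Hence $e^{-a/2}$ is concave, and

$$
e^{-a(\lambda z)/2}\ge\lambda e^{-a(z)/2}+1-\lambda .
$$

With $a(z)=I$, this says that $\Phi(I)$ is at least the right side of Eq. (B2).

### 2. The left inequality

Use Eq. (5) with lines erased at rate $\gamma'$ and no planes. As in Eq. (8), $e^{\Delta_2(p')}\le\mu(2^{\kappa/2})^2$, where $\mu$ is now reweighted by $2^{-(R_{\mathsf S}+R_{\mathsf N})/2}$.

In Lemma 1, the set $\Gamma_u$ contains each line with probability $q=1-u(1-\gamma')$. We have $q\le0.347$ on an interval of $u$ of length at least $0.0195$. For these $q$,

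$$
\Pr[V_c=0]-\Pr[V_c=G_c]=1-3q+q^3>0 .
$$

Lines are their own symplectic complements, so $V^*$ stochastically dominates $V$. Lemma 2 then gives $\mathbb E\,\bar r(V)\ge1$.

If the other two lines at qubit $a$ are not erased, erasing $\langle P\rangle_a$ raises $R_K$ by $\mathbf 1[P_a\notin K+V]$. For distinct $P$ and $Q$, these two indicators sum to at least $r_K(V)$. Therefore

$$
\phi_{a,P}+\phi_{a,Q}\ge0.653^2\cdot0.0195>0.008 .
$$

At every qubit, at least two lines thus have $\phi\ge0.004$. Multiplying the odds of $\gamma'$ by $2^{-0.004}$ gives a probability below $\gamma'':=0.9985\gamma$. By Lemma 1, $\mu$ is dominated by a product measure with probabilities $(\gamma',\gamma'',\gamma'')$, in some order, at each qubit. By symmetry, take the order to be $(X,Y,Z)$.

It remains to show that the resulting subspace $V_a$ is dominated by the one with probabilities $(\gamma,\gamma,\gamma)$. Interpolate linearly between the two triples. Let $\mathcal U$ be an increasing family of subspaces of $G$ that contains $G$ but not $0$.

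If $\langle Y\rangle\in\mathcal U$, then $Y$ is pivotal when $X$ and $Z$ are not erased. Otherwise $Z$ is pivotal when $Y$ is erased and $X$ is not. In either case the pivotal event has probability at least $\gamma''(1-\gamma')$. Along the interpolation, the derivative of $\Pr[V_a\in\mathcal U]$ is therefore at least

$$
(\gamma-\gamma'')\gamma''(1-\gamma')-(\gamma'-\gamma)\ge(0.00099-0.00075)\gamma^2>0 .
$$

Since $\kappa$ is nondecreasing in each $V_a$, this proves Eq. (B1). ∎

## References

1. R. Fan, Y. Bao, E. Altman, and A. Vishwanath, PRX Quantum **5**, 020343 (2024).
2. J. Y. Lee, C.-M. Jian, and C. Xu, PRX Quantum **4**, 030317 (2023).
3. Z. Li and R. S. K. Mong, Phys. Rev. B **111**, 125106 (2025).
4. L. Colmenarez, Á. Márton, and M. Müller, *Syndrome resampling enhances quantum error correction thresholds*, arXiv:2605.06101.
5. A. Vijay, L. Colmenarez, and J. Y. Lee, *Hierarchy of Rényi coherent information in stabilizer codes*, arXiv:2609.11930.
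6. L. H. English, D. J. Williamson, and S. D. Bartlett, Phys. Rev. Lett. **135**, 120603 (2025).
7. Z. Yang, Y. D. Lensky, and C.-M. Jian, *A mechanism for the Rényi hierarchy of decoherence-induced phase transitions*, arXiv:2609.30377.
8. P. W. Shor, Phys. Rev. A **52**, R2493 (1995).
9. A. Samorodnitsky, IEEE Trans. Inf. Theory **66**, 742 (2020).
10. H. Hassani, S. Kudekar, M. Mondelli, and R. Urbanke, *A sharp Bhattacharyya entropy inequality for binary linear codes*, arXiv:2612.21208.
11. J. Lyu and G. He, *The capacity of CSS and stabilizer codes over Pauli channels*, arXiv:2612.20408.
12. M. Aizenman and G. Grimmett, J. Stat. Phys. **63**, 817 (1991); C. Bezuidenhout, G. Grimmett, and H. Kesten, Commun. Math. Phys. **158**, 1 (1993); G. Grimmett, J. Stat. Phys. **78**, 1311 (1995).
13. D. Bruß et al., Phys. Rev. A **57**, 2368 (1998).
14. L. S. Shapley, in *Contributions to the Theory of Games II* (Princeton University Press, 1953), p. 307.
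15. T. E. Harris, Proc. Cambridge Philos. Soc. **56**, 13 (1960); C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, Commun. Math. Phys. **22**, 89 (1971).
16. S. Bravyi and B. Terhal, New J. Phys. **11**, 043029 (2009).
17. R. Ahlswede and D. E. Daykin, Z. Wahrsch. Verw. Gebiete **43**, 183 (1978).
18. A. Makur and Y. Polyanskiy, IEEE Trans. Inf. Theory **64**, 5704 (2018).
19. R. G. Edwards and A. D. Sokal, Phys. Rev. D **38**, 2009 (1988).
20. A. D. Wyner and J. Ziv, IEEE Trans. Inf. Theory **19**, 769 (1973).
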